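# Checking Robustness Against Causal and Prefix Consistency for Any Number of Identical Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transactional program is robust if weakening its consistency model gives it no new traces. Beillahi, Bouajjani, and Enea reduced robustness between causal consistency, prefix consistency, and snapshot isolation to reachability under serializability. For an unbounded number of processes, they stated that the problem is EXPSPACE-complete when the number of variables is fixed and the data domain is bounded. We strengthen their reduction: when the weaker model is causal or prefix consistency, the resulting program needs only read-only and write-only transactions. We use this to determine the complexity of robustness against these two models for arbitrarily many identical processes, possibly joined by distinguished leaders. When the finite domain and the numbers of shared variables, registers, and leaders are fixed, the problem is NL-complete, so the published lower bound is false. For finite-state programs with none of these fixed, it is EXPTIME-complete without leaders and coNEXPTIME-complete with them. We also bound the number of processes needed for a violation. Finally, we show PSPACE-completeness for pushdown processes with one leader, a finite domain, and a fixed number of shared variables.

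## 1 Introduction

Databases let applications choose among several semantics for transactions. In increasing order of strength, four common ones are causal consistency (CC), prefix consistency (PC), snapshot isolation (SI), and serializability (SER). Weaker models are cheaper to implement, so one wants to know whether a program written for a model Y can run under a weaker model X. The program is *robust against X relative to Y* if it has the same traces under both. The number of clients is rarely known in advance, and robustness should hold however many there are.

Beillahi, Bouajjani, and Enea [4] proved that robustness between any two of CC, PC, and SI reduces in polynomial time to reachability under SER. For unboundedly many processes, a fixed number of variables, and a bounded domain, Rackoff's theorem on Petri nets [15] then gives an EXPSPACE algorithm. Corollaries 2 and 3 of [4] state that this is optimal, and [3] states EXPSPACE-completeness for CC relative to SER. We know of no better upper bound. The recent PSPACE metatheorem for robustness [9] concerns a given finite set of threads.

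In this paper, we show that robustness is much easier than general reachability under SER. Call a program *split* if each of its transactions is read-only or write-only. For X ∈ {CC, PC} and every stronger Y among the four models, we reduce robustness to reachability under SER in a split program (Theorem 3). The reduction works over any data domain and runs in logarithmic space.

Identical processes of a split program cannot count or exclude one another, because any step can be repeated at once by a second process without further effect. This is the copycat property of non-atomic shared memory [10, 12]. It removes the need for Petri nets and leads to Table 1 (Theorem 4).

| Fixed parameters | No leaders | With leaders |
|---|---|---|
| shared variables, registers, domain | NL | NL |
| shared variables, registers | P | coNP |
| shared variables | PSPACE | PSPACE |
| none | EXPTIME | coNEXPTIME |

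*Table 1. Robustness against CC or PC for unboundedly many identical processes is complete for the class shown. The domain is finite and listed in the input. A leader is a process that is not replicated. The number of leaders is fixed in the first two rows and arbitrary in the last two.*

Since PSPACE ≠ EXPSPACE, the EXPSPACE-hardness claims of [4] fail, whether or not registers count as variables. Section 2 locates the error.

The reduction has two further consequences. For a fixed finite shared memory and no leaders, it suffices to check a number of processes linear in the number of local states (Theorem 5). Robustness also remains decidable for pushdown processes with at most one leader and finite shared memory (Theorem 6), although general reachability under SER is undecidable for them.

Our results do not cover SI relative to SER, processes with unique identifiers, or tables of unbounded size.

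## 2 Overview

We write transactions in square brackets.

**Why locks do not give a lower bound.** The hardness proofs in [3, 4] replace each statement $s$ of a program by [lock; $s$; unlock], and assume that all executions then become serializable. Under CC or PC, however, two concurrent transactions can both find the lock free and both commit. This is a lost update, so the lock provides no mutual exclusion.

The instrumentation of [4] does not exploit this weakness. It tests and updates auxiliary variables within one transaction, for instance to select a unique delayed transaction. Our task is to recognize violations without such operations.

**Checking robustness SI vs PC.** Let every process run `[r := x; x := r+1]`. In our instrumentation, one process reads $x$, raises a flag in a separate transaction, and suspends before its write. A second process sees the flag just before writing $x$ and becomes *marked*. A marked write to a variable that the suspended transaction was going to write reveals a violation.

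Longer dependency paths are followed by letting marked processes raise more flags. Flags are never lowered, so a delay in raising or testing one can hide a path but cannot invent one. The suspended transaction need not be unique, provided that we fix in advance the variables through which the cycle leaves and enters it.

**Checking robustness PC vs CC.** Let $p_1$ run `[x := 1]; [r := y]` and let $p_2$ run `[y := 1]; [r := x]`. Under CC both reads can return 0. A smallest violation always consists of a PC trace and one final transaction that reads stale values. We therefore let each process declare a prefix of its transactions *visible* to the final one, and we keep a second copy of the memory that receives only visible writes.

In the example, a monitor raises the flag for $x$. Then $p_1$ runs hidden and becomes marked. Next $p_2$ writes $y$ visibly and inherits the mark from the read of $y$ by $p_1$. Finally, $p_2$ reads $x=0$ from the second copy while marked, which closes the cycle.

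## 3 Consistency Models

**Syntax.** Let $V$ be a finite nonempty set of shared variables, and let $D$ be a possibly infinite domain containing 0 and 1. Variables and registers are initially 0. Code consists of reads, writes, assignments to local registers, `assume` statements, and nondeterministic jumps. Each instruction applies at most one operation of $D$. Shared accesses occur in transactions, in which reads precede writes. Branches and loops may occur inside and around transactions. This includes the language of [4, Section 3].

A process denotes a transition system whose states are the local states between transactions. We allow several initial states. A completed transaction gives a transition labeled $(R,W)$, where the partial maps $R,W:V\rightharpoonup D$ record the values read and the last values written. Local code between transactions gives the label $(\emptyset,\emptyset)$.

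A *program* $P$ consists of $k\ge0$ *leaders* and a *template*. Its instance $P(N)$ runs each leader once, together with $N$ copies of the template. Any process may stay idle. Several templates can be merged by an initial choice. A program is *split* if $R=\emptyset$ or $W=\emptyset$ in each of its labels. An instance *reaches an error* if some serial execution brings a process to a designated, non-initial error location.

**Semantics.** A *trace* of $P(N)$ consists of the transactions of one finite run of each process, an initial transaction that writes 0 to every variable, and the following relations.

- PO orders the transactions of each process, with the initial transaction first.
- $\mathsf{WR}_x$ relates to each reader of $x$ its *source*, another transaction that writes the value read.
- $\mathsf{WW}_x$ totally orders the writers of $x$, with the initial transaction first.
- $\mathsf{RW}_x$ is $\mathsf{WR}_x^{-1};\mathsf{WW}_x$ without its reflexive pairs.

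Omitting $x$ denotes the union over all variables. We put $\mathsf{CO}=(\mathsf{PO}\cup\mathsf{WR})^+$ and $\mathsf A=\mathsf{PO}\cup\mathsf{WR}\cup\mathsf{WW}$.

Each non-initial transaction $t$ with label $(R,W)$ has a *read event* $t^r$, which accesses $\operatorname{dom}R$, and a *write event* $t^w$, which accesses $\operatorname{dom}W$. The graph $G(\tau)$ on the events of a trace $\tau$ has the edges

- $t^r\to t^w$ for every $t$,
- $u^w\to v^r$ for $(u,v)\in\mathsf{PO}\cup\mathsf{WR}$,
- $u^w\to v^w$ for $(u,v)\in\mathsf{WW}$, and
- $u^r\to v^w$ for $(u,v)\in\mathsf{RW}$.

As in [4], CC means causal convergence. The sets of traces satisfy SER ⊆ SI ⊆ PC ⊆ CC, and we use the following known characterizations.

- **(F1)** A trace is CC iff $\mathsf A$ is acyclic and $\mathsf{CO};\mathsf{RW}$ is irreflexive [4, Lemma 2]. (That lemma says "acyclic" for both relations. For the second, its proof establishes and uses irreflexivity.)
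- **(F2)** A trace $\tau$ is PC iff $G(\tau)$ is acyclic [4, Lemma 4].
- **(F3)** A PC trace is SI iff $\mathsf A;(\mathsf{RW}\cup\mathrm{id})$ is acyclic [4, Lemmas 5 and 6], [8].
- **(F4)** A trace is SER iff $\mathsf A\cup\mathsf{RW}$ is acyclic [1].

A *schedule* is an interleaving of events in which each process follows a run, alternating read and write events. Each read event must return the latest values written before it, or 0 if there are none. A schedule is *complete* if every read event has its write event. Any schedule can be completed by appending the missing write events.

A complete schedule defines a trace $\tau$, in which WW follows the order of the write events and each source is the latest preceding writer. All edges of $G(\tau)$ go forward, so $\tau$ is PC. Conversely, every topological order of $G(\tau)$ is a complete schedule with trace $\tau$. Indeed, the edges fix the order of the writers of each variable, and place each read after its source and before all later writers.

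### 3.1 Robustness

**Definition 1.** The instance $P(N)$ is *robust against X relative to Y* if all its X traces are Y traces. The program $P$ is robust if all its instances are.

From now on, a *pair* (X, Y) is one of the five pairs with X ∈ {CC, PC} and Y stronger than X. Programs with a fixed set of processes are the case $N=0$.

## 4 Robustness Against CC Relative to PC

We construct a split program $P_x$ for each $x\in V$ and prove the following.

**Theorem 1.** *For every $N$, the instance $P(N)$ is not robust against CC relative to PC iff $P_x(N)$ reaches an error for some $x\in V$.*

We first explain how to follow dependency paths. The construction has a parameter Y ∈ {PC, SI, SER}. This section uses Y = PC, and Section 5 uses the other two values.

No event is *PC-strict*, the write events are *SI-strict*, and all events are *SER-strict*. The graph $G_Y(\tau)$ extends $G(\tau)$ with an edge $e\to v^r$ for every edge $e\to v^w$ such that $e\ne v^r$ and $e$ is Y-strict. In particular, $G_{PC}(\tau)=G(\tau)$.

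Events of different transactions *conflict* if they access a common variable and at least one is a write event. In a schedule, there is a *link* $e\leadsto f$ if $e$ precedes $f$ and

1. $e$ and $f$ belong to the same process, or
2. $e$ and $f$ conflict, or
3. $f=v^r$, and $e$ is Y-strict and conflicts with $v^w$.

**Lemma 1.** *Let $\sigma$ be a complete schedule with trace $\tau$.*

*(a) If $e$ precedes $v^w$ and conflicts with it, then $e\to v^w$ is an edge of $G(\tau)$.*

*(b) If $e\leadsto f$, then $G_Y(\tau)$ has a nonempty path from $e$ to $f$.*

*(c) Every edge of $G_Y(\tau)$ that goes forward in $\sigma$ is a link.*

The *Y-tracker* of $P$ has shared flags $\mathit{rd}_z$ and $\mathit{wr}_z$ for each $z\in V$, and a local bit $h$ in each process. None of these is ever reset. Each transition with label $(R,W)$ is replaced by four transactions.

- **S1 (read-only).** Read $R$. Set $h:=1$ if
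  - $\mathit{wr}_z=1$ for some $z\in\operatorname{dom}R$, or
  - Y ≠ PC and $\mathit{wr}_z=1$ for some $z\in\operatorname{dom}W$, or
  - Y = SER and $\mathit{rd}_z=1$ for some $z\in\operatorname{dom}W$.
- **S2 (write-only).** If $h=1$, set $\mathit{rd}_z:=1$ for all $z\in\operatorname{dom}R$.
- **S3 (read-only).** Set $h:=1$ if $\mathit{rd}_z=1$ or $\mathit{wr}_z=1$ for some $z\in\operatorname{dom}W$.
- **S4 (write-only).** Write $W$. If $h=1$, set $\mathit{wr}_z:=1$ for all $z\in\operatorname{dom}W$.

In code, S1 runs the whole original transaction, but stores $W$ and $\operatorname{dom}R$ in $O(|V|)$ registers instead of writing to shared memory.

A serial execution of the tracker induces a schedule of $P$, with $t^r$ at S1 and $t^w$ at S4. An event is *marked* if $h=1$ at the end of its step.

Marks originate from *seeds*, which are additional write-only transactions that set some $\mathit{rd}_x:=1$. We define the links leaving a seed as if it were a read event that accesses only $x$ and belongs to no process or transaction. An execution is *prompt* if each S1 is the last step or is immediately followed by its S2, and each S4 is immediately preceded by its S3.

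**Lemma 2.** *In a serial execution of the tracker with seeds, every marked event is reachable from a seed by a chain of links. In a prompt execution, every event reachable in this way is marked.*

The program $P_x$ is the PC-tracker with new shared variables $\mathit{ok}$ and $\mathit{hid}_z,\mathit{val}_z,\mathit{mk}_z$ for $z\in V$, and with the following additions.

- A process starts *visible*. At the beginning of any S1 it may become *hidden*, permanently. Its transactions are called visible or hidden accordingly.
- A visible S1 also requires $\mathit{hid}_z=0$ for all $z\in\operatorname{dom}R$.
- A visible S4 also sets $\mathit{hid}_z:=0$, $\mathit{val}_z:=W(z)$, and $\mathit{mk}_z:=h$ for all $z\in\operatorname{dom}W$. If $x\in\operatorname{dom}W$, it sets $\mathit{ok}:=0$.
- A hidden S4 also sets $\mathit{hid}_z:=1$ for all $z\in\operatorname{dom}W$.
- A new leader, the *monitor*, has the single transaction $[\mathit{rd}_x:=1;\ \mathit{ok}:=1]$. This is the only seed.
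- Instead of starting a transition $(R,W)$ with $x\in\operatorname{dom}R$, a visible process may run a read-only *final check*. The check requires that $\mathit{ok}=1$, that $\mathit{val}_z=R(z)$ for all $z\in\operatorname{dom}R$, and that either $h=1$ or $\mathit{mk}_z=1$ for some $z\in\operatorname{dom}R$. It leads to the error location.

All these transactions are read-only or write-only.

**Proof of Theorem 1.** For the if direction, take an execution of $P_x(N)$ that ends with a successful final check for a label $(R,W)$. Complete its schedule, and let $\tau'$ be the resulting PC trace. Let $C$ consist of the initial transaction and the visible transactions that executed S4. The set $C$ is closed under PO-predecessors. By the tests on $\mathit{hid}$, it is also closed under WR-predecessors. Let $s_z$ be the last writer of $z$ in $C$. At the final check, $\mathit{val}_z$ holds the value written by $s_z$.

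Extend $\tau'$ by a last transaction $t$ of the checking process, with label $(R,W)$. Let $t$ read each $z\in\operatorname{dom}R$ from $s_z$, and put its writes last in WW. This gives a trace $\tau$ of $P(N)$.

We verify (F1). The trace $\tau'$ is CC and $t$ has no outgoing $\mathsf A$-edge, so the only possible violation is $u\ \mathsf{CO}\ t\ \mathsf{RW}_z\ u$. Such a $u$ would be a writer of $z$ in $C$ later than $s_z$, which is impossible. Hence $\tau$ is CC.

By the final check, some $u$ with $(u,t)\in\mathsf{PO}\cup\mathsf{WR}$ has a marked write event. Lemma 2 gives a chain from the seed to $u^w$. Since Y = PC, the first event after the seed in this chain is a write event $v^w$ on $x$. Since $\mathit{ok}=1$ at the end, no visible write to $x$ follows the seed. Thus $s_x\ \mathsf{WW}_x\ v$, and so $t\ \mathsf{RW}\ v$. By Lemma 1(b), $G(\tau)$ contains a cycle
$$t^r\to v^w\to^* u^w\to t^r. \tag{1}$$
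Therefore $\tau$ is not PC.

For the only-if direction, let $\tau$ be a trace of $P(N)$ that is CC but not PC and has as few transactions as possible. Choose a transaction $t$ with no outgoing $\mathsf A$-edge. Removing $t$ leaves a CC trace $\tau'$ of $P(N)$, which is PC by minimality. The event $t^w$ has no outgoing edge. Hence a simple cycle of $G(\tau)$ has the form (1), where the middle path lies in $G(\tau')$, $(t,v)\in\mathsf{RW}_x$ for some $x$, and $(u,t)\in\mathsf{PO}\cup\mathsf{WR}$.

Let $C$ be the set of CO-predecessors of $t$. By (F1), $t$ reads each variable from its last writer in $C$. Run a complete schedule of $\tau'$ promptly in $P_x(N)$, with exactly the transactions of $C$ visible. This is possible because $C$ is closed under PO- and WR-predecessors. Insert the monitor's transaction just before S3 of $v$.

The transaction $v$ follows all writers of $x$ in $C$, so $\mathit{ok}=1$ at the end. By Lemmas 1(c) and 2, $u^w$ is marked. The process of $t$ is still visible, and its final check for $t$ succeeds. ∎

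## 5 Robustness Against PC Relative to SI and SER

Let Y ∈ {SI, SER} and $x,y\in V$. The split program $P^Y_{x,y}$ is the Y-tracker with two additions.

- After S2 of a transition with $x\in\operatorname{dom}R$ and $y\in\operatorname{dom}W$, a process may *suspend*: it executes the seed $[\mathit{rd}_x:=1]$ and halts. Any number of processes may do so.
- After a marked Y-strict event that accesses $y$, a process may go to the error location.

**Theorem 2.** *For Y ∈ {SI, SER} and every $N$, the instance $P(N)$ is not robust against PC relative to Y iff $P^Y_{x,y}(N)$ reaches an error for some $x,y\in V$.*

The proof uses two lemmas. The first expresses both models in terms of $G_Y$. The second arranges a violation so that it lies between the two events of one transaction.

**Lemma 3.** *A PC trace $\tau$ is Y iff $G_Y(\tau)$ is acyclic.*

**Lemma 4.** *Every PC trace that is not Y has a complete schedule containing a transaction $t$ and a chain $t^r\leadsto e_1\leadsto\dots\leadsto e_j$, with $j\ge1$, such that $e_j$ is Y-strict, precedes $t^w$, and conflicts with $t^w$.*

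**Proof of Theorem 2.** For the if direction, let $e$ be the event that leads to the error. By Lemma 2, a chain of links leads to $e$ from the seed of some suspended transaction $t$. All events of this chain follow the seed, so none belongs to the process of $t$. The event $t^r$ reads $x$ and precedes the seed, so it can replace the seed at the start of the chain.

Complete the schedule and let $\tau$ be its PC trace. By Lemma 1(b), $G_Y(\tau)$ has a path from $t^r$ to $e$. The event $t^w$ comes after $e$ and conflicts with it on $y$. By Lemma 1(a) and the strictness of $e$, the graph $G_Y(\tau)$ contains $e\to t^r$. By Lemma 3, $\tau$ is not Y.

For the only-if direction, apply Lemma 4. The event $e_1$ lies strictly between $t^r$ and $t^w$, so it belongs to another process. The first link therefore comes from a conflict on some variable $x$ read by $t$. Let $y$ be a variable on which $e_j$ and $t^w$ conflict. Run the schedule promptly in $P^Y_{x,y}(N)$ up to $e_j$, suspending $t$ immediately after its S2. The seed is linked to $e_1$, so $e_j$ is marked by Lemma 2, and the error is reached. ∎

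Combining Theorems 1 and 2 gives the reduction.

**Theorem 3.** *Let X ∈ {CC, PC}, and let Y ∈ {PC, SI, SER} be stronger than X. From a program $P$ over any domain, one can compute in logarithmic space a split program $\widehat P$ over the same domain such that, for every $N$,*
$$P(N)\text{ is not robust against X relative to Y}\iff\widehat P(N)\text{ reaches an error}.$$
*The program $\widehat P$ has $O(|V|^3)$ shared variables and $O(|V|)$ additional registers per process. It has one additional leader, which executes at most one transaction.*

**Proof.** By the inclusions between the models, robustness against CC relative to SI or SER is the conjunction of the properties in Theorems 1 and 2. For every pair, non-robustness is therefore equivalent to reaching an error in one of $O(|V|^2)$ split programs, each with $O(|V|)$ shared variables.

Give these programs disjoint sets of shared variables. Let every process, including a single monitor, choose one of them initially. The processes that choose the same program perform an execution of that program in which all other processes are idle. Hence the union reaches an error iff one of the programs does. The code is obtained by copying the code of $P$ and making local substitutions, which takes logarithmic space. ∎

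## 6 Robustness for an Unbounded Number of Processes

In this section $D$ is finite. Its elements and the tables of its operations are listed in the input.

**Theorem 4.** *For each of the five pairs (X, Y), deciding whether a program is robust has the complexity given in Table 1. The upper bounds hold for all values of the fixed parameters. For the lower bounds, the fixed parameters can be four shared variables, one register, and $D=\{0,1\}$, and one leader suffices in the last column.*

We begin with reachability in a split program. A label $a=(R,W)$ is *enabled* at a memory $\mu:V\to D$ if $\mu$ extends $R$. Let $a(\mu)$ be $\mu$ overwritten by $W$. Since $R$ or $W$ is empty,
$$\text{if $a$ is enabled at $\mu$, then $a$ is enabled at $a(\mu)$ and } a(a(\mu))=a(\mu). \tag{2}$$

An *abstract configuration* is a triple $(\ell,\mu,S)$, where $\ell$ lists the states of the leaders and $S$ is a set of template states. Initially, $S$ is the set of initial states of the template. Leaders move as usual. A *template step* takes a transition $q\xrightarrow{a}q'$ with $q\in S$ and $a$ enabled at $\mu$, and leads to $(\ell,a(\mu),S\cup\{q'\})$.

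The next lemma is the copycat argument of [10], applied to operations on several variables. It does not require finitely many local states.

**Lemma 5.** *Some instance of a split program $B$ reaches an error iff some abstract run reaches an error state in $\ell$ or $S$. If such a run has $N$ template steps, then $B(N)$ reaches an error.*

It yields three algorithms.

**Lemma 6.** *Let $B$ be a split program with $k$ leaders and shared variables $V$. Let $n$ bound the size of its code and the number of local states of each process, including those inside transactions. Put $m=(|D|+1)^{|V|}$. Whether some instance reaches an error can be decided*

*(a) nondeterministically in space $O((k+m)\log n)$;*

*(b) nondeterministically in time polynomial in $n^{k+1}m$;*

*(c) deterministically in time $(nm)^{O(|V|)}$, if there is only one leader and it executes at most one transaction.*

For the lower bounds we need programs that are robust without using locks. A split program is *simple* if all its transactions that access shared memory access the same set of variables. We treat this set as a single variable $z$.

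**Lemma 7.** *Every CC trace of a simple program is SER.*

From a simple program $B$ we build a program $B^+$ with three fresh variables $g,b_1,b_2$. A process that reaches the error location of $B$ executes $[g:=1]$ and halts. The template gets a new branch, which executes $[\text{assume }g=1]$ and then one of the following:

- $[b_1:=1];\ [\text{assume }b_2=0]$,
- $[b_2:=1];\ [\text{assume }b_1=0]$,
- $[\text{assume }b_1=0;\ b_1:=1]$.

Here an assumption on a shared variable abbreviates a read followed by a test.

**Lemma 8.** *For each pair (X, Y), if $B(N)$ reaches an error, then $B^+(N+2)$ is not robust. Otherwise $B^+(N)$ is robust.*

**Proof of Theorem 4.** For the upper bounds, apply Lemma 6 to $\widehat P$. By Theorem 3, the parameters fixed in each row remain fixed. If $P$ has no leaders, then part (c) applies.

- In the first row, $k$ and $m$ are constant and $n$ is polynomial. Part (a) gives coNL, which equals NL.
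- In the second row, $k$ and $|V|$ are constant, and $n$ and $m$ are polynomial. Parts (b) and (c) give coNP and P.
- In the third row, $k$, $m$, and $\log n$ are polynomial. Part (a) and Savitch's theorem give PSPACE.
- In the last row, $k$, $|V|$, $\log m$, and $\log n$ are polynomial. Parts (b) and (c) give coNEXPTIME and EXPTIME.

For the lower bounds, Lemma 8 shows that it suffices to encode standard complete problems [14] as reachability in simple programs.

*NL and PSPACE.* A template without shared accesses can follow a path in a graph given as its control flow. With polynomially many Boolean registers, it can simulate a machine that runs in polynomial space.

*P.* Take a set of facts, Horn rules $\alpha\wedge\beta\to\gamma$, and a goal $\delta$. Represent the atoms by nonzero elements of $D$. The template has

- a branch $[z:=\gamma]$ for each fact $\gamma$,
- a branch $[\text{assume }z=\alpha];[\text{assume }z=\beta];[z:=\gamma]$ for each rule, and
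- a branch $[\text{assume }z=\delta]$ that leads to the error.

Every value written is derivable. Conversely, once the state before $[z:=\gamma]$ is in $S$, an abstract run can write $\gamma$ at any later time. By induction on derivations, every derivable atom can be written. So the error is reachable iff $\delta$ is derivable.

*EXPTIME.* Use the same construction for an alternating polynomial-space machine with binary branching. The atoms are its configurations, encoded as nonzero bit vectors, and $z$ is a vector of Boolean variables. The facts are the accepting configurations. A universal configuration follows from both its successors, and an existential one from either. The goal is the initial configuration. The template guesses a fact or rule in its registers and checks it locally, so its code has polynomial size.

*NP.* Given a 3CNF formula, represent its literals by nonzero elements of $D$. For each propositional variable in turn, the leader writes one of its two literals to $z$. Then, for each clause, it reads $z$ and requires a literal of that clause. After the last clause it enters the error location. The template is $[r:=z];[z:=r]$.

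Only 0 and the chosen literals ever appear in $z$, so an error yields a satisfying assignment. Conversely, given such an assignment, use one copy per clause. That copy reads a true literal of the clause when the leader writes it, and writes it back just before the clause is checked.

*NEXPTIME.* Use the same construction for succinct 3SAT, with $z$ a vector of Boolean variables. The leader enumerates variables and clauses with binary counters. It computes each clause by evaluating the input circuit in its registers. ∎

The space hierarchy theorem now gives the following.

**Corollary 1.** *For a fixed number of shared variables and a listed finite domain, none of the five robustness problems is EXPSPACE-hard under polynomial-time reductions.*

Because Theorem 3 preserves the number of copies, it also bounds the size of the instances that have to be checked.

**Theorem 5.** *Fix $V$, a finite domain $D$, and the number $k$ of leaders. There is a constant $c$ such that, for each pair (X, Y), a program $P$ whose processes have at most $n$ states is robust iff $P(c\,n^{k+1})$ is robust. For $k=0$ this bound is optimal up to a constant factor, already with four Boolean shared variables.*

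Finally, we model recursive processes as pushdown automata whose rules carry labels $(R,W)$. Reachability under SER is undecidable for such programs, since copies can use atomic tests and updates to elect two communicating pushdown processes (see [10, Section 1]). A reduction to general reachability therefore gives no algorithm here, whereas Theorem 3 does.

**Theorem 6.** *Consider programs with a pushdown template, at most one pushdown leader, a fixed number of shared variables, and a listed finite domain. For each pair (X, Y), robustness is in PSPACE. It is PSPACE-complete with one leader and four shared variables.*

## 7 Related Work

The closest work is that of Beillahi, Bouajjani, and Enea [2, 3, 4]. We use their notion of robustness and their characterizations of the models. These include the division of a PC transaction into a read part and a write part, which has a precursor in [5]. Following a dependency path from a delayed action goes back to the work on TSO in [6] and is central to [2, 3, 4]. Removing a maximal event from a smallest violation is an argument of [7, 13]. What is new in our reduction is that both the path and the causal consistency of the violation are certified without any transaction that both reads and writes.

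Conrado, Spengler, Atig, and Pavlogiannis [9] prove that robustness relative to sequential consistency is in PSPACE for every prefix-closed memory model definable in Kleene algebra with tests. Their pathwidth bound grows with the number of threads, so it does not settle our problem. Vandevoort, Ketsman, Koch, and Neven [16] treat unboundedly many instances of transaction templates under read committed. Their templates range over unbounded databases but do not branch on the values read.

Networks with non-atomic reads and writes were studied by Hague [12] and by Esparza, Ganty, and Majumdar [10]. The latter prove that safety with one register is coNP-complete for finite-state processes and PSPACE-complete for pushdown processes. Our Lemmas 5 and 6(a) adapt their copycat and simulation lemmas, and our reduction from 3SAT follows their idea of letting the leader choose the assignment. Lemma 6(c) builds on saturation between first writes, as used for leaderless register protocols by Waldburger [17]. Godbole, Krishna, and Meyer [11] study parameterized safety under release/acquire. These works concern reachability, and Theorem 3 is what makes such methods available for robustness.

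## A Proofs for Section 4

**Proof of Lemma 1.** (a) If $e=u^w$, then $u\ \mathsf{WW}\ v$. If $e=u^r$, then the source of $u$ for the common variable precedes $v$ in WW, so $u\ \mathsf{RW}\ v$.

(b) Successive events of a process are joined by edges, which handles links of the first kind. A conflict that ends in a write event is covered by (a). If $u^w$ precedes $v^r$ and conflicts with it on $z$, then the source $s$ of $v$ for $z$ is $u$ or a later writer. Hence $u^w\to^*s^w\to v^r$. For a link of the third kind, (a) gives $e\to v^w$, and strictness gives $e\to v^r$.

(c) An edge of $G(\tau)$ joins events of one process or conflicting events. An added edge $e\to v^r$ comes from a WW or RW edge $e\to v^w$ with $e$ strict. If it goes forward, it is a link of the third kind. ∎

**Proof of Lemma 2.** We prove the first claim by induction along the execution. Let $f$ be marked. If an earlier event of its process is marked, that event is linked to $f$. Otherwise $h$ was first set in S1 of the current transaction, if $f$ is a read event, or in S3, if $f$ is a write event.

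The flag observed there was set earlier, either by a seed or by another process on behalf of a marked event. Call this seed or event $e$. It precedes $f$, and it reads $z$ if the flag is $\mathit{rd}_z$ and writes $z$ if the flag is $\mathit{wr}_z$. The first test of S1 and the test of S3 give a link $e\leadsto f$ of the second kind. The other two tests of S1 give a link of the third kind.

For the second claim, let $e$ be a seed or a marked event, and let $e\leadsto f$. If they belong to the same process, then $f$ is marked because $h$ is never reset. Otherwise, promptness ensures that the flags of $e$ are set before the test for $f$, which is in S1 for a read event and in S3 for a write event. These tests cover all links of the second and third kinds, so $f$ is marked. ∎

## B Proofs for Section 5

**Proof of Lemma 3.** The initial transaction has no incoming dependencies and can be ignored.

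The graph $G_{SI}(\tau)$ has edges $u^w\to v^r$ for $(u,v)\in\mathsf A$, and edges $u^r\to v^w$ for $(u,v)\in\mathsf{RW}\cup\mathrm{id}$. Each remaining edge $u^w\to v^w$ can be replaced by $u^w\to v^r\to v^w$. So the graph has a cycle iff $\mathsf A;(\mathsf{RW}\cup\mathrm{id})$ has one, and (F3) applies.

In $G_{SER}(\tau)$, every pair $(u,v)\in\mathsf A\cup\mathsf{RW}$ gives a nonempty path from $u^r$ to $v^r$. Conversely, every edge between different transactions comes from such a pair, and no cycle stays within one transaction. So (F4) applies. ∎

**Proof of Lemma 4.** The graph $G(\tau)$ is acyclic, and by Lemma 3 the graph $G_Y(\tau)$ is not. Insert the additional edges one at a time. Let $e\to t^r$ be the first edge that creates a cycle, and let $G'$ be the acyclic graph just before its insertion.

Then $e\ne t^r$ is Y-strict, $G'$ has a path from $t^r$ to $e$, and $G(\tau)$ has a WW or RW edge $e\to t^w$. Take a topological order of $G'$. It is a complete schedule of $\tau$ in which the path goes forward and $e$ precedes $t^w$. By Lemma 1(c), the path is a chain of links. ∎

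## C Proofs for Section 6

**Proof of Lemma 5.** A serial execution gives an abstract run in which $S$ collects the initial template states and those visited so far.

Conversely, number the template steps of an abstract run $1,\dots,N$. Define the *history* of step $j$ as follows. If its source state is initial, the history is $(j)$. Otherwise it is the history of the step that first added this source state, followed by $j$. A history is an increasing sequence of steps whose transitions form a run of the template.

Let copy $j$ execute the history of $j$. Keep the leader steps, and replace template step $i$ by consecutive executions of its transition by all copies whose history contains $i$. Copy $i$ is among them. By (2), all these executions are enabled, and together they change the memory exactly as step $i$ does. The result is a serial execution of $B(N)$ that visits every state added to $S$. ∎

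**Proof of Lemma 6.** By Lemma 5, it suffices to search for an abstract run. A transition can be guessed in space $O(\log n+\log m)$ by running its transaction. All transitions can be listed in time polynomial in $nm$.

(a) We store $\ell$, $\mu$, and $m+1$ template states, called *scouts*, which start in initial states. There is one scout for each partial map $W$, and one extra scout. Leaders move as usual. In addition, we may choose an enabled label $a$ for which some scout has an outgoing transition. We then replace $\mu$ by $a(\mu)$, and each scout either stays where it is or takes an $a$-transition. We accept when a leader or scout is in an error state. This uses the stated space.

An abstract run simulates this procedure while keeping all scouts in $S$. For a move with label $a$, it fires the transition that justified the move, and then those of the moving scouts. By (2), the resulting memory is the same.

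Conversely, take an abstract run that reaches an error. For each label $(\emptyset,W)$ with $W\neq\emptyset$ used by the template, let $j_W$ be the first template step with this label. Scout $W$ follows the history of $j_W$ except for its last step, and then stays in place. If the error is a template state, the extra scout follows the history of the step that adds it.

Every template step that writes $W$ can now be reproduced, because scout $W$ has by then reached the source state of $j_W$. A step that writes nothing is reproduced if some scout takes it, and is skipped otherwise. Hence the procedure accepts.

(b) A shortest abstract run repeats no configuration, and $S$ only grows along it. Its length is therefore at most $(n+1)n^km$. We guess such a run.

(c) Extend configurations with the set $F$ of variables that no template step has written since the leader's step, or since the start if the leader has not moved. The leader's step resets $F$ to $V$. Call a template step *soft* if it writes no variable of $F$. Every other template step shrinks $F$, so a run has at most $2|V|+1$ steps that are not soft.

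The effect of soft steps on the memory can be undone. Suppose that $(\ell,\mu,F,S)$ is reachable and that soft steps lead from it to $(\ell,\nu,F,S')$. Take a run to $(\ell,\mu,F,S)$, and replay, in order, its template writes since the leader's step or the start. Their source and target states lie in $S\subseteq S'$. Together they write exactly the variables outside $F$, leaving the values of $\mu$ there. Since $\mu$ and $\nu$ agree on $F$, the replay consists of soft steps and ends in $(\ell,\mu,F,S')$.

Given a reachable configuration $(\ell,\mu,F,S)$, compute the least sets $M\ni\mu$ and $S^*\supseteq S$ closed under the following rule: if $\nu\in M$, $q\in S^*$, and $q\xrightarrow{a}q'$ is soft and enabled at $\nu$, then $a(\nu)\in M$ and $q'\in S^*$. This takes time polynomial in $nm$.

At each stage of this computation, every $(\ell,\nu,F,S^*)$ with $\nu\in M$ is reachable from $(\ell,\mu,F,S)$ by soft steps. Indeed, after firing a new transition we can return to $\mu$, and then repeat, with the enlarged set of states, the steps that led to any earlier member of $M$. Conversely, every sequence of soft steps from $(\ell,\mu,F,S)$ keeps its memory in $M$ and its states in $S^*$.

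The algorithm starts from each initial configuration and computes $(M,S^*)$. It accepts if $\ell$ or $S^*$ contains an error state. Otherwise it recurses on every non-soft step from every $(\ell,\nu,F,S^*)$ with $\nu\in M$. All configurations it visits are reachable. Since enlarging $S$ disables no step, it can follow the non-soft steps of any abstract run, so it finds every reachable error. The recursion has depth at most $2|V|+1$ and branching polynomial in $nm$. ∎

**Proof of Lemma 7.** We first justify treating the accessed variables as one. Their WW orders agree because $\mathsf A$ is acyclic. If a transaction $t$ had two sources $s\ \mathsf{WW}\ s'$, then $s'\ \mathsf{WR}\ t\ \mathsf{RW}\ s'$ would contradict (F1). Transactions without shared accesses can be bypassed in any cycle, since PO is transitive.

Give rank $i$ to the $i$th writer in WW, and rank $i+\frac12$ to the transactions that read from it. The relations WR, WW, and RW strictly increase the rank.

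Now let $u\ \mathsf{PO}\ v$. Let $s$ be $u$ if $u$ is a writer, and the source of $u$ otherwise. Then $s\ \mathsf{CO}\ v$. If $v$ is a writer, acyclicity of $\mathsf A$ gives $s\ \mathsf{WW}\ v$. If $v$ is a reader, irreflexivity of $\mathsf{CO};\mathsf{RW}$ shows that its source is $s$ or a later writer. In both cases the rank of $v$ is at least that of $u$. A cycle would thus consist of PO edges alone, which is impossible. By (F4), the trace is SER. ∎

**Proof of Lemma 8.** Suppose that $B(N)$ reaches an error. Extend the serial execution by $[g:=1]$, and let two new copies read $g=1$.

If X = CC, let these copies take the first two alternatives and read the initial values of $b_2$ and $b_1$. Neither copy causally precedes the other, so the trace satisfies (F1). Their two writes and two final reads form a cycle in $G$. The trace is not PC, and hence not Y.

If X = PC, let both copies take the third alternative, with the schedule $t_1^r\,t_2^r\,t_1^w\,t_2^w$. This PC trace has $t_1\ \mathsf{WW}\ t_2\ \mathsf{RW}\ t_1$. It is not SI, and hence not Y.

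Now suppose that $B(N)$ does not reach an error, and consider any CC trace of $B^+(N)$. The added transactions access only fresh variables and form a suffix of each process. Deleting them leaves a CC trace of $B(N)$, which is SER by Lemma 7. So no process reaches the error location, nobody writes $g$, and no added transaction occurs at all. The original trace is therefore SER. ∎

**Proof of Theorem 5.** Consider $\widehat P$ at the level of transition systems. A state of an instrumented process is determined by a state of the original process, the chosen component, a label, a stage, and two bits. For fixed $V$ and $D$ there are thus $O(n)$ such states. The monitor and the shared memory have constantly many states.

If $P$ is not robust, a shortest abstract run of $\widehat P$ to an error therefore has length $O(n^{k+1})$. By Lemma 5 and Theorem 3, $P(N)$ is not robust for some $N=O(n^{k+1})$. The same holds for every larger $N$, since copies may stay idle.

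For optimality, take a simple program $B$ whose template has three branches. The first is $[z:=0]$ and the second is $[z:=1]$. The third reads the values $1,0,1,0,\dots$ in $j$ successive transactions and then enters the error location. The error is reachable, but only with at least $j$ writers. By Lemma 8, $B^+$ is not robust, while $B^+(N)$ is robust for all $N<j$. Its template has $O(j)$ states. ∎

**Proof of Theorem 6.** We use the following theorem of [10]. A *non-atomic network* consists of a leader and arbitrarily many copies of a contributor. They perform individual reads and writes on one register, whose finite set of values is part of the input. If both are pushdown automata, deciding whether some contributor can write a designated value $\#$ is PSPACE-complete.

Such a network is a simple program, with 0 as an initial value that no process reads, and with the error location entered on writing $\#$. Lemma 8 gives the lower bound.

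For the upper bound, note that our instrumentation changes only the finite control of a process. Hence $\widehat P$ is a split program of polynomial size with a pushdown template, at most one pushdown leader, and a finite-state monitor. It has polynomially many memories and labels. We translate it into a non-atomic network.

The new leader simulates the leader and the monitor by silent moves, keeping the memory $\mu$ in its finite control. A contributor simulates a template transition with label $a$ by writing $\mathit{ask}(a)$ and then reading $\mathit{done}(a)$. If $a$ is enabled at $\mu$, the new leader may read $\mathit{ask}(a)$. Its next action is then to write $\mathit{done}(a)$ and replace $\mu$ by $a(\mu)$. A contributor in an error state writes $\#$. A leader in an error state writes a fresh value, after reading which a contributor may write $\#$.

This network simulates every serial execution of $\widehat P$ by serving one request at a time.

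Conversely, a run of the network gives an abstract run of $\widehat P$. Keep the simulated steps of the leader and the monitor. At each write of $\mathit{done}(a)$, fire the transition whose request the leader has just read. Then fire the transitions of all contributors that read this occurrence of $\mathit{done}(a)$. All these transitions were requested before this write. Their source states are therefore initial or were added at an earlier write of $\mathit{done}$. By (2), the steps are enabled and their combined effect on the memory is $a(\mu)$.

By Lemma 5, the network can write $\#$ iff some instance of $\widehat P$ reaches an error. Theorem 3 completes the proof. ∎
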